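# Does boosted smoothing need its propagation to converge? A short proof of the EBBS convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient boosting can be adapted to graphs by smoothing the ensemble's predictions across edges inside the training loss. Chen et al. (2022) showed that the resulting algorithm, EBBS, run with momentum, comes within $O(1/t^2+e^{-ck})$ of the ideal loss after $t$ boosting rounds and $k$ propagation steps. Their proof combines a theorem on accelerated boosting, a theorem on gradient descent, and a two-sided perturbation argument. We give a self-contained proof of about one page that invokes none of these. Truncated propagation reproduces the ideal predictions exactly, so there is no perturbation to control. The boosting errors are then handled by expanding one square and applying one triangle inequality. The proof also removes the term $e^{-ck}$ and admits a larger momentum parameter.

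## 1 Introduction

Boosted trees are strong predictors for tabular data, but they treat the rows of a table as unrelated. When the rows are nodes of a graph, this wastes information. *Efficient bilevel boosted smoothing* (EBBS), due to Chen et al. (2022), passes the ensemble's output through $k$ propagation steps before comparing it with the labels. All rounds of boosting then work on one fixed objective, which makes a convergence guarantee possible.

That guarantee appears to face two obstacles. Propagation is stopped early, so the algorithm does not optimize the ideal loss. Weak learners also fit gradients only roughly, and momentum can amplify their errors. We show that the first obstacle is absent under the theorem's own hypotheses, and that the second has a short treatment.

## 2 Background

Consider an undirected graph with $n$ nodes, nonnegative edge weights, Laplacian $L\succeq0$ and node features $X$. The first $m\ge1$ nodes carry labels, collected in $y$. We identify a predictor with the vector of its values at all $n$ nodes. Norms are Euclidean for vectors and spectral for operators. For vector-valued labels, read predictors as matrices with the Frobenius inner product; the proof is unchanged.

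### 2.1 Weak Learners and the Minimal Cosine Angle

As in Lu et al. (2020), the class $\mathcal H$ of weak learners is closed under scaling, and an ensemble $f(X;\theta)$ is a linear combination of its members. Let $B(v)\in\mathcal H$ be a best least-squares fit to $v$. The *minimal cosine angle* (Lu and Mazumder, 2020), taken over all nodes as in Chen et al., is

$$\Gamma=\min_{v\ne0}\ \max_{b\in\mathcal H\setminus\{0\}}\cos(b,v).$$

The EBBS theorem assumes $\Gamma\in(0,1]$. Put $\rho=\sqrt{1-\Gamma^2}<1$. Projecting $v$ onto its best-aligned learner gives

$$\|v-B(v)\|\le\rho\|v\|\qquad\text{for all }v.\tag{1}$$

Moreover, no nonzero vector is orthogonal to every learner, so every vector is realized by an ensemble.

### 2.2 Prior Convergence Arguments

Chen et al. obtain the term $1/t^2$ by citing Theorem 4.1 of Lu et al. (2020). They obtain $e^{-ck}$ from the linear rate of gradient descent (Bubeck, 2015, Theorem 3.10), and then compare the truncated and ideal losses from above and below. The lower comparison needs a uniform bound on the boosting iterates, which is left implicit.

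Most of the work lies in the theorem of Lu et al., the closest predecessor of our argument. They build a potential function on an auxiliary ensemble that receives exact gradients. This potential can increase, so separate lemmas bound each increase and show that these bounds have a nonpositive sum.

Several of our ingredients come from this and related work:

- Our per-round inequality is the standard one for accelerated methods (Tseng, 2008), as adapted to weak learners by Lu et al.
- Our partial sums of gradients are their auxiliary ensemble, known in the error-feedback literature as a virtual iterate. Expanding a square in these sums is the usual regret calculation for online gradient descent (Zinkevich, 2003).
- Stich and Karimireddy (2020) bound summed errors by summed gradients, and Gao et al. (2025) organize an accelerated analysis around the total error. We obtain such a bound in one line by the small-gain argument of control theory (Zames, 1966).
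- The ratio $(1+\rho)/(1-\rho)$ that results also appears in the optimal step size for unaccelerated error feedback (Berg Thomsen et al., 2025).

Our contribution is the exact elimination of the propagation error, together with a direct boosting argument that needs no potential function, unrolled recursion or tuned auxiliary constants.

## 3 Boosting Through Graph Propagation

### 3.1 Propagation and the Bilevel Loss

Fix $\lambda\ge0$, and set $M=I+\lambda L$ and $\alpha=\|M\|^{-1}$. Ideal smoothing applies $P^*=M^{-1}$. EBBS instead applies $P^{(k)}$, where

$$P^{(0)}=I,\qquad P^{(k+1)}=(I-\alpha M)P^{(k)}+\alpha I.\tag{2}$$

With the squared error and identity output map of the EBBS theorem, the two losses are

$$\ell^{(k)}(\theta)=\|P^{(k)}_{1:m}f(X;\theta)-y\|^2,\qquad \ell^*(\theta)=\|P^*_{1:m}f(X;\theta)-y\|^2.$$

The subscript selects the first $m$ rows. Let $\theta^*$ minimize $\ell^*$, and write $f^*=f(X;\theta^*)$. For fixed $k$, abbreviate

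$$Q=P^{(k)}_{1:m},\qquad F(f)=\|Qf-y\|^2.$$

The smoothness constant of $F$ is $\sigma^{(k)}=2\|Q\|^2$.

### 3.2 Bilevel Boosting with Momentum

The theorem concerns EBBS with the momentum scheme of Lu et al. (2020, Algorithm 2), which we write out in full.

> **Algorithm 1.** Given a step size $\eta$ and a momentum parameter $\phi$, set $f_0=h_0=0$. For $t=0,1,\dots$, compute
>
> $$\begin{aligned}
> g_t&=\frac{tf_t+2h_t}{t+2},\qquad r_t=-\nabla F(g_t),\\
> f_{t+1}&=g_t+\eta B(r_t),\\
> c_t&=r_t+\frac{t+1}{t+2}\bigl(c_{t-1}-B(c_{t-1})\bigr)\qquad(\text{with }c_0=r_0),\\
> h_{t+1}&=h_t+\frac{\phi\eta(t+2)}{2}B(c_t).
> \end{aligned}$$
>
> The ensemble after $t$ rounds is $f(X;\theta^{(t)})=f_t$, and the prediction is $P^{(k)}f_t$.

## 4 Convergence Analysis

The analysis rests on three observations:

1. For every $k$, truncated propagation fits the labels exactly from an input no larger than $f^*$.
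2. Each boosting round earns a decrease proportional to its squared gradient.
3. Over any number of rounds, the weighted fitting errors have $\ell_2$ norm at most $\rho/(1-\rho)$ times that of the weighted gradients. The earned decrease therefore pays for them.

**Theorem 1.** *Let $0<\eta\le1/\sigma^{(k)}$ and $0<\phi\le(1-\rho)^2$. For all $k\ge0$ and $t\ge0$, Algorithm 1 satisfies*

$$\bigl|\ell^*(\theta^*)-\ell^{(k)}(\theta^{(t)})\bigr|\le\frac{2\|f^*\|^2}{\phi\eta\,(t+1)^2}.\tag{3}$$

The complete proof is in Section A of the supplement.

**Remark 1 (The original statement).** Chen et al. assume $\phi\le\Gamma^4/(4+\Gamma^2)$ and take $\eta=1/\sigma^{(k)}$. Their momentum range is contained in ours, because

$$(1-\rho)^2=\frac{\Gamma^4}{(1+\rho)^2}\ge\frac{\Gamma^4}{4}.$$

Lemma 1 below gives $\sigma^{(k)}\le2$, so their step size is at least $1/2$. The right side of (3) is then at most $4\|f^*\|^2/(\phi(t+1)^2)$. This is $O(1/t^2+e^{-ck})$ for every $c>0$, with a constant independent of $t$ and $k$, which is their Theorem 1.

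**Remark 2 (Normalization).** Chen et al. list the smoothness constant as $\|Q\|$. Since $\|Q\|\le1$, this is valid for the halved loss $F/2$. The corresponding step in our normalization is $\eta=1/(2\|Q\|)\in[1/2,\,1/\sigma^{(k)}]$, which Theorem 1 covers. Section B shows that the factor of two cannot be dropped.

**Remark 3 (Variants).** The proof uses only that $L$ is symmetric positive semidefinite, so it covers kernelized EBBS. It also permits a line search in the update of $f_{t+1}$, since this can only lower the left side of (5) below.

## 5 Discussion

The training guarantee for EBBS does not depend on how closely propagation approximates its limit. The depth $k$ still affects predictions at unlabeled nodes, about which the theorem says nothing. The reason for this independence is the hypothesis $\Gamma>0$, which lets ensembles realize every vector. Section B shows that without this hypothesis even the original bound can fail.

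The brevity of the boosting argument does not come from specializing to squared error. Remark 4 gives the small change needed for any smooth convex loss with a minimizer.

## References

D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

J. Chen, J. Mueller, V. N. Ioannidis, S. Adeshina, Y. Wang, T. Goldstein and D. Wipf. Does your graph need a confidence boost? Convergent boosted smoothing on graphs with tabular node features. *ICLR*, 2022. arXiv:2110.13413.

Y. Gao, A. Rodomanov, J. Rack and S. U. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.

H. Lu, S. P. Karimireddy, N. Ponomareva and V. Mirrokni. Accelerating gradient boosting machines. *AISTATS*, 2020. arXiv:1903.08708.

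H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM Journal on Optimization*, 2020.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350; journal version in *JMLR*, 2020.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 1966.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Materials

## A Technical Details of the Convergence Proof

**Lemma 1.** *We have $\ell^*(\theta^*)=0$. For every $k\ge0$, we have $\|Q\|\le1$, and there is a vector $z$ with $Qz=y$ and $\|z\|\le\|f^*\|$.*

*Proof.* Ensembles realize every vector and $P^*$ is invertible, so $\ell^*(\theta^*)=0$.

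By (2), on an eigenvector of $M$ with eigenvalue $\mu\in[1,1/\alpha]$, the matrix $P^{(k)}$ acts as multiplication by

$$\frac1\mu+(1-\alpha\mu)^k\Bigl(1-\frac1\mu\Bigr)\in\Bigl[\frac1\mu,\,1\Bigr].$$

Hence $\|P^{(k)}\|\le1$, the matrix $P^{(k)}$ is invertible, and $\|(P^{(k)})^{-1}P^*\|\le1$. Take $z=(P^{(k)})^{-1}P^*f^*$. Then $Qz=P^*_{1:m}f^*=y$. ∎

**Proof of Theorem 1.** Put $\kappa=\phi\eta/2$. By Lemma 1, it suffices to show that

$$(T+1)^2F(f_T)\le\|z\|^2/\kappa\qquad\text{for all }T\ge0.$$

For $T=0$ this follows from $F(0)=\|Qz\|^2\le\|z\|^2/(2\eta)$ and $\phi\le1$. Fix $T\ge1$, and let all sums over $t$ run from $0$ to $T-1$. Define the weighted gradients and fitting errors, and their total sizes, by

$$u_t=(t+2)r_t,\qquad e_0=0,\qquad e_{t+1}=(t+2)\bigl(c_t-B(c_t)\bigr),$$

$$U^2=\sum_t\|u_t\|^2,\qquad E^2=\sum_t\|e_t\|^2.$$

The last two lines of Algorithm 1 say that $(t+2)c_t=u_t+e_t$ and $h_{t+1}-h_t=\kappa(u_t+e_t-e_{t+1})$. Applying (1) to the first and summing the second gives

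$$\|e_{t+1}\|\le\rho\|u_t+e_t\|,\qquad h_t+\kappa e_t=\kappa\sum_{s<t}u_s.\tag{4}$$

*Step 1: One round.* For every $v$,

$$F(g_t+v)=F(g_t)-\langle r_t,v\rangle+\|Qv\|^2.$$

First take $v=\eta B(r_t)$. Since $\eta\|Q\|^2\le1/2$, inequality (1) gives

$$F(f_{t+1})-F(g_t)\le\frac\eta2\Bigl(\|r_t-B(r_t)\|^2-\|r_t\|^2\Bigr)\le-\frac{\eta(1-\rho^2)}2\|r_t\|^2.\tag{5}$$

Next take $v=\frac2{t+2}(z-h_t)$ and discard $\|Qv\|^2$. Since $Qz=y$,

$$F(g_t)-\frac2{t+2}\langle r_t,z-h_t\rangle\le F\Bigl(\frac{tf_t+2z}{t+2}\Bigr)=\frac{t^2}{(t+2)^2}F(f_t).\tag{6}$$

Add (5) and (6), and multiply by $(t+2)^2$:

$$(t+2)^2F(f_{t+1})-t^2F(f_t)\le2\langle u_t,z-h_t\rangle-\frac{\eta(1-\rho^2)}2\|u_t\|^2.$$

Now sum over $t$. On the left, $F(f_0)$ has coefficient zero, and each $F(f_t)\ge0$ with $0<t<T$ has coefficient $(t+1)^2-t^2>0$. Therefore

$$(T+1)^2F(f_T)\le2\sum_t\langle u_t,z-h_t\rangle-\frac{\eta(1-\rho^2)}2U^2.\tag{7}$$

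*Step 2: One square.* By the identity in (4),

$$0\le\Bigl\|z-\kappa\sum_tu_t\Bigr\|^2=\|z\|^2-2\kappa\sum_t\langle u_t,\,z-h_t-\kappa e_t\rangle+\kappa^2U^2.$$

Cauchy–Schwarz gives $\sum_t\langle u_t,e_t\rangle\le UE$, so

$$2\sum_t\langle u_t,z-h_t\rangle\le\frac{\|z\|^2}\kappa+\kappa(U^2+2UE).\tag{8}$$

*Step 3: One triangle inequality.* Since $e_0=0$, the inequality in (4) gives

$$E\le\Bigl(\sum_t\|e_{t+1}\|^2\Bigr)^{1/2}\le\rho\Bigl(\sum_t\|u_t+e_t\|^2\Bigr)^{1/2}\le\rho(U+E).$$

Thus $E\le\rho U/(1-\rho)$. As $\phi\le(1-\rho)^2$, it follows that

$$\kappa(U^2+2UE)\le\frac{\phi\eta}2\cdot\frac{1+\rho}{1-\rho}\,U^2\le\frac{\eta(1-\rho^2)}2U^2.\tag{9}$$

Adding (7), (8) and (9) leaves $(T+1)^2F(f_T)\le\|z\|^2/\kappa$. ∎

**Remark 4.** Let $F$ be any convex $\sigma$-smooth function with a minimizer $z$, normalized so that $F(z)=0$, and let $\eta\le1/\sigma$. Smoothness gives (5). Convexity gives (6) with the upper bound $\frac t{t+2}F(f_t)$ on the right. Since $t(t+2)\le(t+1)^2$, inequality (7) still follows, and Steps 2 and 3 are unchanged. This recovers the $O(1/T^2)$ rate of Lu et al. on the larger range $\phi\le(1-\rho)^2$.

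## B Assessing the Hypotheses

The two examples below are not used in the proof. They show that the assumption $\Gamma>0$ and the normalization in Remark 2 are needed for the original statement as well.

**The assumption $\Gamma>0$.** Take the path $1-2-3$ with $\lambda=1$, $m=1$ and $y=1$. The eigenvalues of $M$ are $1,2,4$, so $\alpha=1/4$. Let $\mathcal H$ be the line spanned by

$$v=2(1,0,-1)-(1,1,1).$$

The two vectors on the right are eigenvectors with eigenvalues $2$ and $1$. The formula in the proof of Lemma 1 gives $(P^*v)_1=0$ and $(P^{(k)}v)_1=2^{-k}$. In particular, $\ell^*$ is identically $1$.

Here $B$ is the orthogonal projection onto $\mathcal H$, so $B(c_t)=B(r_t)$. Algorithm 1 therefore runs on the restriction of $F$ to this line with exact fits. For any $\phi\in(0,1]$, Steps 1–3 apply on the line with $\rho=0$ and $z=2^kv$, and show that $F(f_t)\to0$. The gap thus tends to $1$ as $t\to\infty$ for every $k$, and no bound $C(t^{-2}+e^{-ck})$ can hold.

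**The step size.** Suppose that $\eta=1/\|Q\|$ is used with the gradient of the unhalved loss. Take $k=0$, one label $y=-1$, exact fits, and $\phi=1/5=\Gamma^4/(4+\Gamma^2)$. Then $\eta=1$. Let $d_t$ be the value of $g_t$ at the labeled node minus $y$. Algorithm 1 gives $F(f_{t+1})=d_t^2$ and

$$d_0=1,\qquad d_1=\frac1{15},\qquad (t+3)d_{t+1}=t\,d_{t-1}-\frac{2t-1}5\,d_t\quad(t\ge1).$$

Hence $d_2=37/150>0$ and $d_3=-11/3750<0$, and the signs alternate from then on. For $t\ge3$, the value $|d_{t+1}|$ is therefore a positive combination of $|d_{t-1}|$ and $|d_t|$ whose total weight tends to $7/5$. The loss diverges.
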